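# How Small Are the Absorbing Sets of a Hypergraph-Product Code?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully absorbing set with an unsatisfied check stops the syndrome-based Gallager-B decoder. We show that hypergraph-product codes of length $N$ contain such sets of size $O(\log^2 N)$, however good the base codes are, provided the base graphs have girth at least ten, bounded variable degrees at least three, and check degrees at least two. These sets arise by cutting a stabilizer in two.

We then prove a matching lower bound. Consider the product of a $(d_v,d_c)$-regular matrix with itself, where $d_v,d_c\ge4$ and the girth $2\gamma$ exceeds a constant depending on the degrees. The minimum size is exactly $2(d_v+d_c-2)$, $\gamma(d_v+d_c-3)$ or $\gamma^2(d_v+d_c-4)/2$, according as neither, one or both of the degrees are even. We also list all sets of minimum size.

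The same sets give a sharp limit for the small-set-flip decoder. Among such products with $d_v,d_c\geq 3$ and girth at least ten, it corrects $\Omega(\sqrt N)$ adversarial errors on some family if and only if $\min(d_v,d_c)\ge5$ and $d_v+d_c\ge13$. In that case five flips per step are necessary and sufficient, or four when the degrees differ in parity.

## I. Introduction

Quantum low density parity check (QLDPC) codes can be decoded by simple iterative algorithms, and the failures of these algorithms are usually traced to small subgraphs of the Tanner graph. Raveendran and Vasić [2] identified symmetric stabilizers as one cause. Morris, Pllaha and Kelley [1] placed them in the framework of absorbing sets. They showed that if an $(a,0)$-absorbing set splits into two absorbing sets with odd degree checks, and its checks have no other neighbors, then either part makes the Gallager-B decoder fail [1, Thm. 11].

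For hypergraph-product codes [3], it is remarked in [1, Sec. V-C], and repeated in [5], that the absorbing sets are characterized by the base matrices. This suggests choosing base codes that have no small absorbing sets. The purpose of this paper is to determine how much that can achieve. We work with fully absorbing sets [4], which stop the decoder in the whole graph and not only in isolation.

We find that a polynomial lower bound for the base graphs leaves at best a polylogarithmic one for the product. Any two base graphs of girth at least ten, with variable degrees at least three and check degrees at least two, produce a stabilizer that splits into two fully absorbing sets. For bounded degrees, their size is at most a constant times the product of the girths (Theorem 1). For constant variable degrees at least four and sufficiently large girths, we determine the minimum size exactly and show that every minimum set is half of a stabilizer (Theorem 2). In that range, split stabilizers like those of [1] are the only smallest obstructions.

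The authors of [1] also ask how their picture extends to other decoders. We answer this for the small-set-flip decoder of Leverrier, Tillich and Zémor [9]. Its guarantee of $\Omega(\sqrt N)$ errors in [9] requires both degrees to be at least seven, and the decoder searches all subsets of a generator. Grospellier and Krishna [10] found numerically that it works well on random errors for degrees $(5,6)$ and $(5,10)$. For regular base graphs of girth at least ten, we find exactly which degrees allow the guarantee and how many qubits must be flipped per step (Corollary 2). The pair $(5,10)$ allows it and the pair $(5,6)$ does not.

The closest earlier work is that of Pradhan et al. [7], [8], who study trapping sets induced by sums of generators over products of base subgraphs. Our stabilizers have this form. What we add is a splitting that is stable in the whole graph, together with a matching lower bound. Absorbing sets and cycles of lifted products are studied in [5], [6]. Stambler et al. [11] study syndromes on which small-set-flip stops, including those inherited from a base code. Ostrev [12] weakens the expansion requirement of [9] by using a different algorithm, to which our negative results do not apply.

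Section II fixes notation. Section III constructs the split stabilizers, and Section IV proves the lower bound. Section V treats small-set flips, and Section VI lists some remaining questions.

## II. Preliminaries

### A. Absorbing sets and decoding

Let $\mathcal G$ be a Tanner graph with variable nodes $V$ and check nodes $W$. We identify sets with binary vectors, so that $+$ is symmetric difference. For $Z\subseteq V$, let $\partial Z$ be the set of checks with an odd number of neighbors in $Z$.

A check of $v\in Z$ is *private in $Z$* if $v$ is its only neighbor in $Z$, and *shared* otherwise. We write $s_Z(v)$ for the number of shared checks of $v$.

An error $E\subseteq V$ has syndrome $S=\partial E$, whose elements are the *unsatisfied* checks. The *margin* of a variable node is its number of satisfied neighbors minus its number of unsatisfied neighbors. Flipping the node changes $|S|$ by its margin.

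**Definition 1** ([4]). A set $E$ with $|E|=a$ and $|\partial E|=b$ is an *$(a,b)$-absorbing set* if every node of $E$ has positive margin. It is *fully absorbing* if every node of $V$ has positive margin.

The syndrome-based Gallager-B decoder starts with all variable messages equal to $0$. A check sends the sum of its syndrome bit and its other incoming messages. A variable node sends the majority of its other incoming messages, with ties sent as $0$.

On a fully absorbing set, no variable node ever sends $1$, whatever the schedule. So if $b\ge1$, the syndrome is never matched. This is the argument of [1, Thm. 4].

### B. Hypergraph-product codes

The hypergraph product of $H_1$ and $H_2$ is the CSS code with
$$H_{\sf X}=(H_1\otimes I\;\;\;I\otimes H_2^T),\qquad H_{\sf Z}=(I\otimes H_2\;\;\;H_1^T\otimes I).$$
We study the Tanner graph $\mathcal G_{\sf X}$ of $H_{\sf X}$. Its *base graphs* are the Tanner graph $\mathcal G_1$ of $H_1$ and the Tanner graph $\mathcal G_2$ of $H_2^T$. Transposing both base graphs gives $\mathcal G_{\sf Z}$.

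The graph $\mathcal G_i$ has variable nodes $V_i$, check nodes $W_i$ and girth $2\gamma_i$. **Throughout, variable nodes of the base graphs have degree at least three and check nodes have degree at least two.** Counting nodes in a ball gives $\gamma_i\le2\log_2|V_i|+2$.

The checks of $\mathcal G_{\sf X}$ form the array $W_1\times W_2$. Its $N$ variable nodes are of two kinds:

- *column nodes* $(u,y)\in V_1\times W_2$, adjacent to $\mathcal N(u)\times\{y\}$;
- *row nodes* $(x,v)\in W_1\times V_2$, adjacent to $\{x\}\times\mathcal N(v)$.

The rows of $H_{\sf Z}$ are the *generators*
$$T(u,v)=(\{u\}\times\mathcal N(v))\cup(\mathcal N(u)\times\{v\}),\qquad u\in V_1,\ v\in V_2 .$$
A *stabilizer* is a sum of generators. Decoding succeeds when the residual error is a stabilizer.

For an error $E$, put $E_u=\{y:(u,y)\in E\}$ and $Z_x=\{v:(x,v)\in E\}$. Let $L(E)=\{u:E_u\neq\emptyset\}$ and $M(E)=\bigcup_xZ_x$. Row $x$ of the syndrome is
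$$S_x=\sum_{u\in\mathcal N(x)}E_u+\partial Z_x. \tag{1}$$

The next lemma is a variant of the critical generator argument of [9].

**Lemma 1.** *Let $u\in L\supseteq L(E)$, and let $P$ be a nonempty set of private checks of $u$ in $L$. Let $D$ be the set of nodes that lie in some but not all of the sets $Z_x$, $x\in P$.*

*(a) Let $v\in D$, and let $Q$ be a set of private checks of $v$ in $D$. Then $S(x,y)=f(x)+g(y)$ on $P\times Q$ for some $g$, where the nonconstant function $f$ indicates whether $v\in Z_x$.*

*(b) If $D=\emptyset$, adding suitable generators $T(u,v)$ with $v\in M(E)$ gives an error with $Z_x=\emptyset$ and $S_x=E_u$ for all $x\in P$. The sets $E_{u'}$ with $u'\ne u$ are unchanged.*

*Proof.* For $x\in P$, equation (1) reads $S_x=E_u+\partial Z_x$. In (a), a neighbor $v'\neq v$ of $y\in Q$ is not in $D$, so its contribution does not depend on $x$. In (b), add $T(u,v)$ for each $v$ in the common value of the $Z_x$. ∎

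## III. Stabilizers That Split into Absorbing Sets

We first show why the nodes outside an absorbing set must be taken into account.

**Example 1.** Suppose the base graphs have no 4-cycles, and let $v,v'\in V_2$ share a check $y$. The generators $T(u,v)$ and $T(u,v')$ meet only in $(u,y)$. Deleting this node from each leaves two disjoint sets whose union is a stabilizer.

Both sets have syndrome $\mathcal N(u)\times\{y\}$. Every node other than $(u,y)$ has at most one unsatisfied neighbor, so both sets are absorbing. Yet Gallager-B returns $\{(u,y)\}$ in its first iteration, which is a successful correction. Thus the hypothesis on outside neighbors in [1, Thm. 11] cannot simply be dropped. □

For $L\subseteq V_1$ and $M\subseteq V_2$, choose partitions $\partial L=A\sqcup A'$ and $\partial M=B\sqcup B'$. Define
$$\mathcal A=(L\times B)\cup(A\times M),\qquad \mathcal A'=(L\times B')\cup(A'\times M). \tag{2}$$

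**Lemma 2.** *The sets $\mathcal A$ and $\mathcal A'$ partition a stabilizer, and both have syndrome*
$$S=(A'\times B)\cup(A\times B').$$
*They are fully absorbing if each of $A,A',B,B'$ contains fewer than half of the neighbors of every variable node of its base graph.*

*Proof.* Their union is $\sum_{u\in L,\,v\in M}T(u,v)$, so their syndromes agree. The syndrome of $\mathcal A$ is $\partial L\times B+A\times\partial M=S$. Each row of $S$ is $B$, $B'$ or empty, and each column is $A$, $A'$ or empty. ∎

The sets $L$ and $M$ need not be absorbing. The unsatisfied checks of each node only have to be divisible into two minorities.

**Definition 2.** A cycle with variable set $L$ is *clean* if the shared checks in $L$ are exactly the checks of the cycle, each with two neighbors in $L$, and no variable node outside $L$ has two neighbors in $\partial L$.

**Theorem 1.** *Suppose the base graphs have girths $2\gamma_1,2\gamma_2\ge10$ and variable degrees at most $d_1,d_2$. Then some stabilizer is the disjoint union of two fully absorbing sets with $b\geq1$, each of size at most*
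$$\gamma_1\gamma_2(d_1+d_2-2)/2 .$$
*For bounded degrees this is $O(\log^2N)$.*

*Proof.* A shortest cycle in a graph of girth $2\gamma\ge10$ is clean. Indeed, it has no chord, and any two of its variable nodes are at distance at most $\gamma$ along it. Any other violation of Definition 2 would therefore give a cycle of length at most $\gamma+4<2\gamma$.

Let $L$ and $M$ be the variable sets of shortest cycles. A node of degree $d$ on either cycle has $d-2$ private checks. Divide them as evenly as possible, giving the larger share to $A$ in $\mathcal G_1$ and to $B'$ in $\mathcal G_2$.

Each share has at most $(d-1)/2$ elements. A node off the cycle has at most one neighbor in $\partial L$ or $\partial M$, and has degree at least three. So Lemma 2 applies, and $b\ge|A||B'|\ge1$. The size bound follows from (2). ∎

## IV. The Smallest Fully Absorbing Sets

In this section all variable nodes of $\mathcal G_i$ have the same degree $d_i\ge4$.

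### A. Small sets in a base graph

Fix a base graph with variable degree $d\ge4$ and girth $2\gamma\geq10$. Write $d=2r+\kappa$ with $\kappa\in\{1,2\}$. Thus $r$ is the largest integer below $d/2$.

**Definition 3.** A *core* is a nonempty set $Z$ with $s_Z(v)\ge\kappa$ for all $v\in Z$. The minimum size of a core is denoted by $\lambda$. A set is *small* if it has at most $(4/3)^{\gamma/2}$ nodes.

If $d$ is odd, then $\lambda=2$, and the minimum cores are the pairs of nodes with a common check. If $d$ is even, every core contains a cycle. Hence $\lambda=\gamma$, and the minimum cores are the variable sets of the shortest cycles.

In both cases a minimum core $L$ is connected, and its shared checks have two neighbors in $L$. Each of its nodes has exactly $\kappa$ shared checks and $2r$ private ones. No outside node has two neighbors in $\partial L$.

We use the Moore bound of Alon, Hoory and Linial [13]: a graph of average degree $\bar d\ge2$ and girth at least $2k$ has at least $2\sum_{i<k}(\bar d-1)^i$ vertices.

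**Lemma 3.** *Let $Z$ be small and nonempty.*

*(a) Some $v\in Z$ has $s_Z(v)\le2$.*

*(b) If $Z$ is a core, at least $\lambda$ of its nodes have $s_Z(v)\le 2$.*

*(c) If $Z$ contains a core, then*
$$\Phi(Z):=\sum_{v\in Z}\max\{0,\ r+\kappa-s_Z(v)\}\ge\lambda r .$$

*Proof.* We first prove the following statement.

$(*)$ *If $s_Z(v)\ge2$ for all $v\in Z$, then at least $\gamma$ nodes have $s_Z(v)=2$.*

Form a graph $K$ on $Z$ by joining the neighbors of each shared check in a path. Then $\deg_K(v)\ge s_Z(v)$. Given a cycle of length $\ell$ in $K$, merge consecutive edges that come from the same check. This gives a closed non-backtracking walk of length at most $2\ell$ in the Tanner graph. Hence $K$ has girth at least $\gamma$.

Suppose $(*)$ fails, and take a component of $K$, with $n_0$ vertices. It has minimum degree at least two and fewer than $\gamma$ vertices of degree two, so it is not a cycle. It therefore contains a theta graph, or two cycles with at most one common vertex. In either case $n_0\ge3\gamma/2-1$.

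It follows that fewer than $2n_0/3$ of its vertices have degree two, so its average degree exceeds $7/3$. With $k=\lfloor\gamma/2\rfloor\geq 2$, the Moore bound gives
$$n_0\ge6\big((4/3)^k-1\big)>(4/3)^{\gamma/2}.$$
This contradicts smallness and proves $(*)$. Part (a) follows, as does (b) for even $d$.

Observe that deleting a node with at most one shared check lowers $s_Z$ for at most one other node, and only by one.

For (b) with $d$ odd, by $(*)$ we may assume that some $v$ has $s_Z(v)=1$. If all other nodes had at least three shared checks, then $Z\setminus\{v\}$ would violate $(*)$.

For (c), repeatedly delete a node with at most one shared check, as long as the remainder still contains a core. The deleted term of $\Phi$ is at least $1$ and the other terms rise by at most $1$ in total, so $\Phi$ does not increase.

If the process ends with all $s_Z(v)\ge2$, then $(*)$ gives $\Phi\ge\gamma(r+\kappa-2)$. This equals $\lambda r$ for even $d$. For odd $d$ it is at least $2r$, since $r\ge2$ and $\gamma\geq5$.

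Otherwise some $v$ with $s_Z(v)\le1$ lies in every remaining core. Then $d$ is odd, and no two nodes other than $v$ share a check. So $v$ and one other node have exactly one shared check each, and $\Phi\ge2r$. ∎

Fix a small set $M$ of variable nodes and a set $w$ of checks. Given a list $Z_1,\dots,Z_k\subseteq M$, a *move* replaces one $Z_j$ by $Z_j+\{v\}$, where $v\in M$ has at least $r+1$ neighbors in $w+\partial Z_j$. Call $w$ *tame for $M$* if every list can be made constant by moves.

**Lemma 4.** *If $w$ is not tame for $M$, there is a set $U\subseteq M$, containing a core, such that $w$ contains at least $r+\kappa-s_U(v)$ of the private checks in $U$ of each $v\in U$. In particular, $|w|\ge\lambda r$.*

*Proof.* Start with a list that cannot be made constant. Put $U=\bigcup_j Z_j$ and $D=U\setminus\bigcap_jZ_j$. Among the lists reachable by moves, choose one that minimizes $|U|$ and, subject to that, $|D|$. Then $D\neq\emptyset$.

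Suppose some $v\in D$ has $s_D(v)<\kappa$, so that it has at least $2r+1$ private checks in $D$. On these checks, $w+\partial Z_j$ equals one of two complementary patterns, according to whether $v\in Z_j$. One of the patterns has weight at least $r+1$. Make the move at $v$ for every $j$ with that pattern. This removes $v$ from $D$ without enlarging $U$, a contradiction. Hence $D$ is a core.

Now let $v\in U$. For some $j$ with $v\in Z_j$, the node $v$ has at most $r$ neighbors in $w+\partial Z_j$, since otherwise moves would remove $v$ from $U$. The $d-s_U(v)$ private checks of $v$ in $U$ all lie in $\partial Z_j$. So all but at most $r$ of them lie in $w$. Summing over $v$ gives $|w|\ge\Phi(U)\ge\lambda r$. ∎

### B. The lower bound

Let $r_i,\kappa_i,\lambda_i$ be the parameters of $\mathcal G_i$, and set
$$a_*=\lambda_1\lambda_2(r_1+r_2).$$
For the rest of this section we assume that
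$$a_*\le(4/3)^{\min(\gamma_1,\gamma_2)/2}. \tag{3}$$
Since $a_*\ge8$, this implies that both girths are at least ten.

Call an error *removable* if some sequence of single-node flips, none of which increases the syndrome weight, turns it into a stabilizer.

**Lemma 5.** *Suppose $|E|\le a_*$ and $E$ is not removable. Then $L(E)$ contains a core $L$ such that $E_u$ is not tame for $M(E)$ whenever $u\in L$ and $s_L(u)\le2$.*

*Proof.* The sets $L(E)$ and $M=M(E)$ are small by (3). We modify $E$ by flipping nodes of margin at most zero and by adding generators. Adding a generator does not change the syndrome, so reaching the empty set in this way would show that $E$ is removable.

We keep every $Z_x$ inside $M$, and empty the sets $E_u$ one at a time without changing the others. Let $L$ be the current set of nodes $u$ with $E_u\ne\emptyset$. We claim that $E_u$ can be emptied in either of two cases:

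1. $s_L(u)<\kappa_1$;
2. $s_L(u)\le2$ and $E_u$ is tame for $M$.

Let $P$ be the set of private checks of $u$ in $L$. In both cases $|P|\ge d_1-2\ge d_1/2$.

It suffices to make the sets $Z_x$, $x\in P$, equal. Indeed, Lemma 1(b) then gives $S_x=E_u$ for all $x\in P$. Each node $(u,y)$ with $y\in E_u$ has at least $|P|$ unsatisfied neighbors. These nodes have disjoint neighborhoods, so we may flip them all.

In case 2, apply tameness to the list $(Z_x)_{x\in P}$. Each move is a flip of a row node of margin at most zero.

In case 1 we have $|P|\ge2r_1+1$. Let $D$ be as in Lemma 1. If $D\ne\emptyset$, choose $v\in D$ with $s_D(v)\le2$, and let $Q$ be its set of private checks in $D$. Then $|Q|\ge d_2/2$.

The two level sets of $f$ partition $P$ into $P_0$ and $P_1$, labeled so that $|P_0|\ge r_1+1$. For each $y\in Q$, column $y$ of the syndrome meets $P$ in exactly $P_0$ or exactly $P_1$. Flip $(u,y)$ whenever it is $P_0$.

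Now all of $P_1\times Q$ is unsatisfied, so we may flip $(x,v)$ for every $x\in P_1$. This makes $f$ constant, which removes $v$ from $D$ and leaves $D$ otherwise unchanged. Repeating until $D=\emptyset$ proves the claim.

Apply the claim for as long as possible. Suppose that $L$ becomes empty, so that $S_x=\partial Z_x$ for all $x$. By Lemma 3(a), each nonempty $Z_x$ contains a node $v$ for which $(x,v)$ has at least $d_2-2\ge d_2/2$ unsatisfied neighbors. Flipping such nodes one at a time empties the error, contrary to the hypothesis.

So the process stops with $L\ne\emptyset$ and neither case available. The remaining sets $E_u$ are the original ones, and the lemma follows. ∎

**Theorem 2.** *Let the base graphs have constant variable degrees $d_1,d_2\ge4$ and satisfy (3).*

*(a) Every error of weight less than $a_*$ is removable.*

*(b) The minimum size of a fully absorbing set with $b\ge1$ is $a_*$.*

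*(c) The sets attaining this minimum are exactly the sets $\mathcal A$ in (2) for which $L$ and $M$ are minimum cores, $A$ consists of $r_1$ private checks of each node of $L$, and $B$ consists of $r_2$ private checks of each node of $M$. Each is half of a stabilizer and has $b=2\lambda_1\lambda_2r_1r_2$.*

*Proof.* Let $E$ be a non-removable error with $|E|\le a_*$. By Lemmas 5 and 3(b), at least $\lambda_1$ of the sets $E_u$ are not tame. By Lemma 4, each of them has at least $\lambda_2r_2$ elements. So $E$ has at least $\lambda_1\lambda_2r_2$ column nodes.

Exchanging the two base graphs shows that $E$ has at least $\lambda_1\lambda_2r_1$ row nodes. Hence $|E|=a_*$, which proves (a).

A fully absorbing set with $b\ge1$ is not a stabilizer and has no node of margin at most zero, so it is not removable. The sets described in (c) are fully absorbing by Lemma 2, and they have the stated size and syndrome weight. This proves (b) and one direction of (c).

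Conversely, let $E$ be fully absorbing with $b\ge1$ and $|E|=a_*$. Both counts above are then equalities. Thus $L=L(E)$ and $M=M(E)$ are minimum cores, and each $E_u$ with $u\in L$ is non-tame of size $\lambda_2r_2$.

The set $U$ in Lemma 4 must be all of $M$. So $E_u$ consists of exactly $r_2$ private checks of each node of $M$. Symmetrically, for $v\in M$ the set $E^v=\{x:(x,v)\in E\}$ consists of exactly $r_1$ private checks of each node of $L$.

Let $u\in L$, and let $y$ be a private check of $v\in M$. For each of the $2r_1$ private checks $x$ of $u$, we have $S(x,y)=E_u(y)+E^v(x)$. Exactly $r_1$ of these entries equal $1$.

Since $(u,y)$ has positive margin, it has no further unsatisfied neighbor. If $x$ is shared by $u$ and $u'$, this gives
$$0=S(x,y)=E_u(y)+E_{u'}(y).$$
As $L$ is connected, all the sets $E_u$ equal one set $B$. By symmetry, all the sets $E^v$ equal one set $A$. ∎

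**Corollary 1.** *Fix $d_v,d_c\ge4$. Let $H_1=H_2$ be $(d_v,d_c)$-regular of girth $2\gamma$, where $\gamma$ is sufficiently large in terms of the degrees. In both $\mathcal G_{\sf X}$ and $\mathcal G_{\sf Z}$, the minimum size of a fully absorbing set with $b\ge1$ is as follows.*

| Parity of $d_v,d_c$ | Minimum size |
|---|---|
| both odd | $2(d_v+d_c-2)$ |
| one even | $\gamma(d_v+d_c-3)$ |
| both even | $\gamma^2(d_v+d_c-4)/2$ |

*In contrast, every nonempty absorbing set of a base graph has more than $(4/3)^{\gamma/2}$ nodes.*

*Proof.* Here $\{d_1,d_2\}=\{d_v,d_c\}$, and (3) holds for large $\gamma$. Every node of an absorbing set in a base graph has at least three shared checks, so Lemma 3(a) gives the last claim. ∎

**Remark 1.** Regular Tanner graphs of logarithmic girth exist [14]. For these, the three sizes are $\Theta(1)$, $\Theta(\log N)$ and $\Theta(\log^2N)$, while the base graphs have no absorbing set below size $N^{\Omega(1)}$. Thus the order in Theorem 1 is optimal, and the smallest harmful absorbing sets of these products are not inherited from the base graphs.

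## V. Beyond Single Flips

Let the base graphs have constant variable degrees $d_1,d_2\ge3$, and let $1\le t\le d_1+d_2$. A step of the *$t$-flip decoder* flips a set of at most $t$ nodes that lies in one generator and strictly lowers the syndrome weight. The decoder halts when there is no such set.

Our results hold for every rule of choosing among the available steps. The small-set-flip decoder [9] is an instance with $t=d_1+d_2$.

**Definition 4.** The pair $(d_1,d_2)$ is *admissible* if $\min(d_1,d_2)\ge5$ and $d_1+d_2\ge13$. Put $t_*=5$ if $d_1$ and $d_2$ have the same parity, and $t_*=4$ otherwise.

Write $p=d_1-2$ and $q=d_2-2$. Inside $T(u,v)$, a row node $(x,v)$ and a column node $(u,y)$ *cross* at the check $(x,y)$. Two nodes of the same kind have no common check. Hence flipping a set $F\subseteq T(u,v)$ changes the syndrome weight by
$$\sum_{z\in F}\operatorname{margin}(z)-2\,\#\{\text{satisfied crossings}\}+2\,\#\{\text{unsatisfied crossings}\}. \tag{4}$$

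### A. Five flips suffice for admissible degrees

**Theorem 3.** *Let $(d_1,d_2)$ be admissible and $t\ge t_*$. Suppose that, in each base graph, every nonempty set of at most $m$ variable nodes contains a node with at most two shared checks. Then the $t$-flip decoder corrects every error of weight at most*
$$\frac{m}{1+t\max(d_1,d_2)}.$$

*Proof.* On an error of weight $h$, the decoder makes at most $h\max(d_1,d_2)$ steps. So the residual error always has weight at most $m$. It remains to show that an error $E$ with $|E|\le m$ is either a stabilizer or admits a step of size at most $t_*$. We may assume that no margin is negative.

Add a stabilizer to $E$ so that $L(E)$ becomes as small as possible, subject to $L(E)$ and $M(E)$ remaining inside their original values.

Suppose first that $L(E)=\emptyset$. A nonempty $Z_x$ would give a row node with at least $d_2-2>d_2/2$ unsatisfied neighbors. So the error is now empty, and the original was a stabilizer.

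Otherwise, choose $u\in L(E)$ with a set $P$ of $p$ private checks, and let $D$ be as in Lemma 1. If $D=\emptyset$, apply Lemma 1(b). The new set $E_u$ is nonempty by minimality, and it gives a column node with at least $p>d_1/2$ unsatisfied neighbors. This is excluded.

So we may choose $v\in D$ with a set $Q$ of $q$ private checks in $D$. On $P\times Q$ we have $S=f+g$, with $f$ nonconstant. Let $f$ and $g$ take the value $1$ exactly $\alpha$ and $\beta$ times, and put
$$\mu=2+2\alpha-p,\qquad \nu=2+2\beta-q .$$

A row node with $f(x)=1$ has margin at most $\nu$, and one with $f(x)=0$ has margin at most $4-\nu$. Hence $0\le\nu\le4$. Since $q\ge3$, this forces $g$ to be nonconstant. In the same way, column nodes with $g(y)=1$ have margin at most $\mu$, and $0\le\mu\le4$.

Complementing both $f$ and $g$ if necessary, we may assume that $\mu+\nu\le4$. Note that $\mu\equiv d_1$ and $\nu\equiv d_2\pmod2$.

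By admissibility, there are integers $1\le k\le d_1-4$ and $1\le\ell\le d_2-4$, of the same parities as $d_1$ and $d_2$, with $k+\ell=t_*+1$. Put
$$i=\frac{\mu+k}{2}\le\alpha,\qquad j=\frac{\nu+\ell}{2}\le\beta.$$
Flip $i$ row nodes with $f=1$ and $j$ column nodes with $g=1$. All their crossings are satisfied, so by (4) the syndrome weight changes by at most
$$i\nu+j\mu-2ij=\frac{\mu\nu-k\ell}{2}.$$

If the parities agree, then $\mu\nu\le4<5\le k\ell$ and $i+j\le5$. If they differ, then $\mu+\nu\le3$, so $\mu\nu\le2<4\le k\ell$ and $i+j\le4$. ∎

### B. All other cases are trapped

**Theorem 4.** *Suppose that $(d_1,d_2)$ is not admissible, or that $t<t_*$. Suppose the base graphs have clean cycles with $\ell_1$ and $\ell_2$ variable nodes. Then there is a fully absorbing set with $b\ge1$, of size*
$$\ell_1\ell_2\big(\lceil p/2\rceil+\lfloor q/2\rfloor\big),$$
*on which the $t$-flip decoder cannot make any step.*

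*Proof.* Let $L$ and $M$ be the variable sets of the cycles. Let $A$ contain $\lceil p/2\rceil$ private checks of each node of $L$, and let $B$ contain $\lfloor q/2\rfloor$ private checks of each node of $M$. As in Theorem 1, the set $\mathcal A$ in (2) is fully absorbing with $b\ge1$. Put
$$\sigma=2\lceil p/2\rceil-p\in\{0,1\},\qquad \tau=2\lfloor q/2\rfloor-q\in\{0,-1\}.$$
A flip inside $T(u,v)$ affects only the block $\mathcal N(u)\times\mathcal N(v)$.

*Generators off the cycles.* Suppose $u\notin L$. The case $v\notin M$ is symmetric. The unsatisfied checks of the block lie in a single row, and there are fewer than $d_2/2$ of them.

If the flip changes $h$ entries of that row, the weight of the row drops by at most $\min(h,d_2-h)$. Every other row has $h$ or $d_2-h$ entries changed, all from satisfied to unsatisfied. So the total weight does not drop.

From now on $u\in L$ and $v\in M$. The block has two shared rows and two shared columns, all of whose entries are satisfied. A remaining entry is unsatisfied exactly when it lies in $A\times B'$ or $A'\times B$.

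*The case $t<t_*$.* A row node has margin $2+\tau$ if $x\in A$, margin $2-\tau$ if $x\in A'$, and margin $d_2$ if $x$ is shared. A column node has margin $2+\sigma$ if $y\in B$, margin $2-\sigma$ if $y\in B'$, and margin $d_1$ if $y$ is shared. We show that (4) is nonnegative.

- If both degrees are even, all margins are at least $2$. For $i$ row nodes and $j$ column nodes with $i+j\le4$, we have $2i+2j-2ij\ge0$.
- If the parities differ, one kind of node has margin at least $2$ and the other at least $1$. For $i+j\le3$, we have $2i+j-2ij\ge0$.
- If both degrees are odd, every margin is $1$ or at least $3$. Two nodes of margin $1$ can cross only in $A\times B'$, so the two margins at a satisfied crossing sum to at least $4$. For two row nodes and two column nodes, summing this over the crossings gives the claim. Otherwise any crossings come from one node crossing at most three others. If that node has margin at least $3$, then (4) is at least $3+j-2j\ge0$ for $j\le3$. If it has margin $1$, each satisfied crossing is paid for by a node of margin at least $3$.

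*The case that $(d_1,d_2)$ is not admissible.* Describe an arbitrary flip by signs $\xi(x)$ and $\eta(y)$, with $-1$ meaning flipped. Let $X_0$ be the sum of $\xi$ over the two shared rows. Let $X_1$ and $X_2$ be the sum over $A$ plus, respectively minus, the sum over $A'$, both taken within the block. Define $Y_0,Y_1,Y_2$ in the same way from $\eta$, $B$ and $B'$.

After the flip, the number of satisfied entries minus the number of unsatisfied entries of the block is
$$\Psi=X_0Y_0+X_0Y_1+X_1Y_0+X_2Y_2 .$$
Before the flip it is $\Psi_0=4+2p+2q+\sigma\tau$. We must show that $\Psi\le\Psi_0$.

For fixed $\eta$, the coefficient of $\xi(x)$ depends only on whether $x$ is shared, in $A$, or in $A'$. The same holds with the roles exchanged. So the maximum of $\Psi$ is attained with $\xi$ and $\eta$ constant on these classes.

Then $X_0=\pm2$, and for some sign $\epsilon$ the pair $(X_1,X_2)$ is either $\epsilon(p,\sigma)$ or $\epsilon(\sigma,p)$. Call these two types *uniform* and *split*. The split type is needed only when $p\ge2$. Likewise $Y_0=\pm2$, and $(Y_1,Y_2)$ is $\epsilon'(q,\tau)$ or, when $q\ge2$, $\epsilon'(\tau,q)$.

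1. *Both uniform.* If $\epsilon=\epsilon'$, the bound is immediate. Otherwise the first three terms of $\Psi$ have negative product. One of them then loses at least $4$ against $\Psi_0$, while the last term gains at most $2$.

2. *Exactly one split.* If $\eta$ is split, then $\Psi\le4+2|\tau|+2p+\sigma q$. This is at most $\Psi_0$, because $\tau\ne0$ forces $q\ge3$. If $\xi$ is split, then $\Psi\le4+2q+2\sigma+|\tau|p$. This is at most $\Psi_0$, because $\sigma\ne0$ forces $p\ge3$.

3. *Both split.* Here
$$\Psi=X_0Y_0+\epsilon'\tau X_0+\epsilon\sigma Y_0+\epsilon\epsilon'pq .$$
If $\epsilon\ne\epsilon'$, then $\Psi\le8-pq\le\Psi_0$. Let $\epsilon=\epsilon'$. The first three terms sum to at most $4$ if both degrees are even, and to at most $6$ if exactly one is even. If both are odd, these terms have negative product, so they sum to at most $4$. Therefore
$$\Psi-\Psi_0\le(d_1-4)(d_2-4)-c,$$
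where $c=4$, $2$ or $3$ in these three cases, respectively.

In the last case both degrees are at least $4$. Since the pair is not admissible, either one degree equals $4$, or the degrees are $(5,5)$, $(5,6)$, $(5,7)$ or $(6,6)$ in some order. The product $(d_1-4)(d_2-4)$ is then $0$, $1$, $2$, $3$ or $4$, respectively, and it is at most $c$ in each case. ∎

### C. Regular hypergraph-product codes

We use two standard facts about uniformly random $(d_v,d_c)$-regular Tanner graphs with $n$ variable nodes, for fixed $d_v,d_c\ge3$.

- There is $\delta>0$ such that, with probability tending to one, every nonempty set $Z$ of at most $\delta n$ nodes from one side, of degree $d$, has $|\mathcal N(Z)|>(d-3/2)|Z|$ [15, Ch. 8].
- The numbers of cycles of fixed lengths $2k$ tend to independent Poisson variables with means $((d_v-1)(d_c-1))^k/2k$ [16]. In particular, the girth is at least ten with probability bounded away from zero.

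**Corollary 2.** *Fix $d_v,d_c\ge3$ and $t$. Consider the products of $(d_v,d_c)$-regular matrices of girth at least ten with themselves.*

*(a) If $(d_v,d_c)$ is admissible and $t\ge t_*$, then on almost all of these codes the $t$-flip decoder corrects all $\sf X$ and $\sf Z$ errors of weight up to $\Omega(\sqrt N)$.*

*(b) Otherwise, on every one of these codes it fails on a fully absorbing set of size $O(\log^2N)$.*

*Proof.* If every node of $Z$ has at least three shared checks, then $|\mathcal N(Z)|\le(d-3/2)|Z|$. So Theorem 3 applies with $m=\lfloor\delta n\rfloor=\Omega(\sqrt N)$, also after conditioning on the girth. For (b), apply Theorem 4 to shortest cycles. ∎

The admissible pairs with the lightest generators are $(5,8)$ and $(6,7)$. Both lie outside the range of [9], and four flips per step suffice for each.

**Example 2.** Consider a uniformly random $(5,6)$-regular Tanner graph with no girth condition. These are the main degrees studied in [10]. The graph has a 4-cycle with probability tending to $1-e^{-100}$.

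A first moment count shows that, with probability tending to one, no subgraph on at most seven nodes has more edges than nodes. Every 4-cycle is then clean in both the graph and its transpose. By Theorem 4, the product has an error of weight $2\cdot2\cdot(2+2)=16$ on which small-set-flip cannot move, although its distance grows like $\sqrt N$. □

## VI. Concluding Observations

For regular base graphs with degrees at least four and large girth, the smallest fully absorbing sets with an unsatisfied check are halves of stabilizers. Their size depends only on the degrees and the girth, and additional expansion does not increase it. For admissible degrees and expanding base graphs, five flips per step already raise the guaranteed correction from $O(\log^2N)$ errors to $\Omega(\sqrt N)$.

Several questions remain. Condition (3) requires girths far larger than those used in practice, and we do not know the smallest girth at which the formula of Theorem 2 holds. Theorem 2(a) asserts only that a successful sequence of flips exists. It does not say that Gallager-B finds one, and failure inducing sets that are not absorbing can be smaller than $a_*$. Theorem 4 concerns worst-case errors and flips within one generator, so it does not decide the behavior of random errors or of belief propagation. Finally, it would be interesting to find the analogue of Theorem 2 for lifted-product codes.
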